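# A Gumbel dichotomy for normed empirical moment generating function processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a non-degenerate distribution whose moment generating function is finite at some non-zero point. We show that the unrestricted maximum of the normed empirical moment generating function process either converges in distribution to the supremum of a Gaussian process or, after linear normalisation, has a Gumbel limit. An elementary criterion decides which case occurs. Over any interval containing the origin, the Gumbel approximation centred at a quantile of a Gaussian maximum has error at most $C\log\log N/\log N$ for large $N$, where $C$ is absolute and $N$ measures the effective size of the interval. When the relevant arc length is finite and tends to infinity, the classical explicit centring is valid if and only if a Lindeberg condition holds.

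**Keywords:** Empirical moment generating function, Gumbel distribution, exponential family, Gaussian maxima, Lindeberg condition.

**AMS subject classifications:** 62E20, 60G70.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ on the line. Put $Ff=\int f\,dF$ and $\mathbb G_nf=n^{-1/2}\sum_i[f(X_i)-Ff]$. Let $K(\theta)=\log\int e^{\theta x}dF(x)$ and $\Theta=\{K<\infty\}$. We assume throughout that $F$ is non-degenerate and $\Theta\ne\{0\}$. For $\theta\in\Theta/2$ and $I\subset\Theta/2$ define

$$g_\theta(x)=e^{\theta x-K(2\theta)/2},\qquad S_n(\theta)=\mathbb G_ng_\theta,\qquad M_n(I)=\sup_{\theta\in I}S_n(\theta).$$

The normed empirical moment generating function $S_n(\theta)$ is a multiple of the score for testing $F$ against contamination by the law $dF_\theta=e^{\theta x-K(\theta)}dF$.

For normal $F$, Hartigan (1985) found that the unrestricted maximum diverges. Bickel & Chernoff (1993) then obtained a limit of the form

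$$P\{\ell_n[M_n-\ell_n]+\log2\pi\le x\}\to\exp\{-e^{-x}\}.\tag{1}$$

The closest work to ours is Stewart & Robinson (2004), whose Theorem 4.2 extends (1) to maxima over growing intervals for more general $F$. It requires envelope bounds with a rate, local stationarity, decay of correlations and boundary conditions. They check these separately for the normal, Poisson and gamma laws, and in the gamma case they restrict the parameter. The other limit theorems known to us for an unrestricted parameter concern particular families: see Liu *et al.* (2003), Liu & Shao (2004), Hall & Stewart (2005) and Azaïs *et al.* (2006).

We remove all of these conditions. For arbitrary intervals $I$ containing $0$, and even when $F$ varies with $n$, we prove that $M_n(I)$ is asymptotically Gumbel whenever it tends to infinity in probability. We give an error bound with an absolute constant, which is best possible up to an iterated logarithm, and we list the $F$ for which the unrestricted maximum diverges. The centring in this general theorem is a quantile of a Gaussian maximum. The explicit centring in (1), which is based on arc length, can be wrong even to first order. Provided that the arc length is finite and tends to infinity, we determine exactly when it is right.

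The argument rests on the total positivity of $e^{\theta x}$ (Karlin, 1968), which makes minus the logarithm of the correlation superadditive. This controls long-range dependence and local oscillation at the same time. The concavity theorem of Ehrhard (1983) then takes the place of exact tail asymptotics; for its use in bounding densities of Gaussian maxima see, for example, Vijaykumar (2026). Passing to a Gaussian process with covariance $Fg_\theta g_\eta$ is a device of Bickel & Chernoff. The description in terms of the family $\{F_\theta\}$ and its arc length follows Stewart & Robinson.

Section 2 treats the Gaussian process and section 3 compares it with $S_n$. The main theorems are in section 4. Section 5 concerns the explicit centring, section 6 contains examples, and the longer proofs are collected in section 7.

## 2 Geometric and Gaussian preliminaries

Norms and inner products are those of $L^2(F)$. The letters $c,C,N_0$ denote positive absolute constants. Since $g_\theta^2\,dF=dF_{2\theta}$, we have $\|g_\theta\|=1$ and

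$$\langle g_\theta,g_\eta\rangle=e^{-D(\theta,\eta)},\qquad D(\theta,\eta)=\tfrac12K(2\theta)+\tfrac12K(2\eta)-K(\theta+\eta).$$

The function $D$ is continuous, and positive off the diagonal. In the interior of $\Theta/2$ put

$$\mu(\theta)=K'(2\theta),\qquad\sigma(\theta)=K''(2\theta)^{1/2},\qquad H(\theta)=2\theta\mu(\theta)-K(2\theta).$$

Thus $H(\theta)$ is the Kullback–Leibler divergence of $F_{2\theta}$ from $F$, and this defines it at endpoints also. It vanishes at $0$ and increases away from $0$.

**Lemma 2.1.** *Let $\theta\le\eta\le\zeta$ lie in $\Theta/2$. Then*

$$D(\theta,\zeta)\ge D(\theta,\eta)+D(\eta,\zeta),\tag{2}$$

$$\min(g_\theta,g_\zeta)\le g_\eta\le e^{D(\theta,\zeta)}\max(g_\theta,g_\zeta).\tag{3}$$

*If also $\theta\ge0$ and $\eta$ is an interior point, then*

$$H(\eta)\ge H(\theta)+2D(\theta,\eta),\qquad F_{2\theta}\{x>\mu(\eta)\}\le e^{-2D(\theta,\eta)},\qquad F\{x>\mu(\eta)\}\le e^{-H(\eta)},\tag{4}$$

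$$g_\theta(x)^2\le e^{H(\eta)}\quad\text{and}\quad g_\zeta(x)\le g_\eta(x)\qquad\text{for }x\le\mu(\eta).\tag{5}$$

*The mirror images of (4) and (5) hold on the negative axis.*

The *width* of an interval $A$ is $\sup_{A\times A}D$. Starting from $t_0=0$, define interior points $t_1<t_2<\cdots$ by $D(t_k,t_{k+1})=1$ for as long as this is possible, and define $t_{-1}>t_{-2}>\cdots$ likewise. These *knots* cannot accumulate in $\Theta/2$. They cut it into relatively closed *blocks* of width at most $1$. A block between two knots is called *full*.

Given an interval $I$ with $0\in I\subset\Theta/2$, set

$$J=\{\theta\in I:H(\theta)\le\log n\},\qquad N=\text{the number of knots in }J.$$

By (4), $N\le1+\log n$. The knots divide $J$ into a collection $\mathscr P$ of $N+1$ *pieces*, namely $N-1$ full blocks and two end pieces, which may be single points.

Let $W$ be the isonormal Gaussian process on $L^2(F)$, and let $Z(\theta)=W(g_\theta)$. Write $Q(A,u)=P\{\sup_AZ>u\}$, and define

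$$a=\inf\{u:P(\sup\nolimits_JZ\le u)\ge e^{-1}\},\qquad\varepsilon_N=\frac{\log\log N}{\log N}.$$

**Theorem 2.2.** *If $N\ge N_0$, then*

$$\sup_x\big|P\{a[\sup\nolimits_JZ-a]\le x\}-\exp\{-e^{-x}\}\big|\le C\varepsilon_N.$$

*Moreover, as $N\to\infty$, uniformly in $F$, $I$ and $n$,*

$$\sum_{B\in\mathscr P}Q(B,a)\to1,\tag{6}$$

$$2\log N-C\le a^2\le2\log N+\log\log N-\log\pi+o(1).\tag{7}$$

## 3 The Gaussian approximation

**Theorem 3.1.** *Let $I$ be an interval with $0\in I\subset\Theta/2$. For every $y>0$ and every integer $r\ge1$,*

$$P\{M_n(I)>y\}\le2e^{-2r}+C(N+r)/y^2.\tag{8}$$

*If $N\ge N_0$, then*

$$\sup_u\big|P\{M_n(I)\le u\}-P\{\sup\nolimits_JZ\le u\}\big|\le C\varepsilon_N.$$

**Remark.** The empirical maximum is taken over $I$, and the Gaussian one only over $J$. We do not approximate $S_n$ uniformly on $I$. We show instead that the region where approximation may fail is unlikely to contain the maximum. For this reason no envelope condition is needed.

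## 4 Main results

**Theorem 4.1.** *There are absolute constants $C$ and $N_0$ with the following property. For every non-degenerate $F$ with $\Theta\neq\{0\}$, every interval $I$ with $0\in I\subset\Theta/2$, and every $n$ such that $N\ge N_0$,*

$$\sup_x\big|P\{a[M_n(I)-a]\le x\}-\exp\{-e^{-x}\}\big|\le C\,\frac{\log\log N}{\log N}.\tag{9}$$

*If $F$ and $I$ vary with $n$, then $M_n(I)\to\infty$ in probability if and only if $N\to\infty$. In that case $a[M_n(I)-a]$ has a standard Gumbel limit.*

*Proof.* Theorems 2.2 and 3.1 give (9). If $N\to\infty$, then $a\to\infty$ by (7). If $N$ is bounded along a subsequence, then (8) shows that $M_n(I)$ is tight along it. □

Call $F$ *closed on the right* if $\sup\Theta\in\Theta$, or if the support of $F$ has a largest point and that point is an atom. Define *closed on the left* symmetrically.

**Theorem 4.2.** *Fix a non-degenerate $F$ with $\Theta\ne\{0\}$. Let $I=\Theta_n$ be a non-decreasing sequence of intervals containing $0$ with union $\Theta/2$, for example $\Theta_n\equiv\Theta/2$.*

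1. *If $F$ fails to be closed on at least one side, then $N\to\infty$ and $P\{a[M_n(\Theta_n)-a]\le x\}\to\exp\{-e^{-x}\}$.*
2. *If $F$ is closed on both sides, then $\{g_\theta\}$ is a Donsker class and $M_n(\Theta_n)$ converges in distribution to $\sup_{\Theta/2}[Z(\theta)-Z(0)Fg_\theta]$. No linear normalisation then gives a Gumbel limit.*

The proof shows that the second case occurs exactly when $F(\sup_\theta g_\theta^2)<\infty$. This is the Shtarkov integral, whose finiteness was studied by Grünwald & Harremoës (2009).

## 5 A necessary and sufficient condition for the explicit centring

Let $\xi_\theta(x)=[x-\mu(\theta)]/\sigma(\theta)$ and $T_\theta=\xi_\theta g_\theta$. Then $T_\theta$ is a unit vector orthogonal to $g_\theta$, and $\partial g_\theta/\partial\theta=\sigma(\theta)T_\theta$. Hence $d\tau=\sigma(\theta)\,d\theta$ is arc length along the curve $\theta\mapsto g_\theta$. Put

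$$L(A)=\int_Ad\tau,\qquad L=L(J),\qquad\ell=(2\log L)^{1/2},\qquad\lambda_\theta(y)=\int\xi_\theta^2\,1\{|\xi_\theta|>y\}\,dF_{2\theta}.$$

**Condition L.** *For every $\delta>0$, $\;L^{-1}\int_J\lambda_\theta(\delta\ell)\,d\tau\to0$ as $n\to\infty$.*

**Theorem 5.1.** *Allow $F$ and the interval $I\ni0$ to depend on $n$, and suppose that $L$ is finite and tends to infinity. Then (1) holds with $M_n=M_n(I)$ and $\ell_n=\ell$ if and only if Condition L holds.*

Since $\lambda_\theta\le1$, Condition L holds if the kurtosis of $F_{2\theta}$ is bounded outside a subset of $J$ of length $o(L)$.

**Corollary 5.2.** *If $F$ has a log-concave density, then (1) holds for $M_n(\Theta/2)$ with $\ell_n=\ell$.*

*Proof.* Here $\Theta$ is open and $F$ has no atoms, so by section 7.4 there are infinitely many knots on each side. By (4), $J$ is a compact subset of the interior, so $L<\infty$. A full block has length at least $\arccos(e^{-1})>1$, so $L\ge N-1\to\infty$. Every $F_{2\theta}$ is log-concave, and log-concave laws have kurtosis bounded by an absolute constant. □

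## 6 Examples

We take $I=\Theta/2$ except in subsection 6.4. In (1), $L$ may be replaced by any asymptotically equivalent sequence.

### 6.1 Normal

For the standard normal law, $H(\theta)=2\theta^2$ and $\sigma\equiv1$. So $L=(2\log n)^{1/2}$, and Corollary 5.2 returns the theorem of Bickel & Chernoff.

### 6.2 Poisson

Let $F$ have mean $\nu$, and write $m=\nu e^{2\theta}$. Then $H=m\log(m/\nu)-m+\nu$ and $d\tau=d(m^{1/2})$. The negative half-line has finite length, and on the positive half-line the kurtosis is at most $3+1/\nu$. Hence (1) holds with $L\sim(\log n/\log\log n)^{1/2}$.

### 6.3 Gamma

Let $F$ have shape $\gamma$ and unit scale, and write $y=\log(1-2\theta)$. Then $H=\gamma(e^{-y}-1+y)$, $d\tau=\frac12\gamma^{1/2}|dy|$, and the kurtosis is constant. So (1) holds for the unrestricted maximum with

$$L\sim\frac{\log n}{2\gamma^{1/2}}.$$

The restricted interval used by Stewart & Robinson covers asymptotically half of this length.

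This example also shows that the right side of (9) cannot be replaced by $o(1/\log N)$. Take $\gamma=1$ and $s=50na^2$, so that $g_{-s}(x)=(1+2s)^{1/2}e^{-sx}$ and $Fg_{-s}\le(2/s)^{1/2}$. With probability $1-e^{-n/s}\ge c/a^2$, some $X_i$ is at most $1/s$. In that event

$$S_n(-s)\ge e^{-1}(2s/n)^{1/2}-(2n/s)^{1/2}>2a.$$

For large $n$, the error in (9) at $x=a^2$ is therefore at least $c/\log N$.

### 6.4 A law for which the explicit centring fails

This example is suggested by the exponentiated Cauchy example of Grünwald & Harremoës (2009). Let $X=e^{-1/U}$ with $U$ uniform on $(0,1)$, and let $I=(-\infty,0]$. Write $2\theta=-e^y$, and let $E$ be an independent standard exponential variable. As $y\to\infty$,

$$e^{K(2\theta)}=P\{1/U>y-\log E\}=y^{-1}[1+O(1/y)],$$

$$\int(e^yx)^je^{2\theta x}\,dF=\int_1^\infty e^{j(y-t)-e^{y-t}}t^{-2}\,dt\sim y^{-2}\qquad(j=1,2).$$

Hence $H=\log y+O(1/y)$ and $d\tau\sim|dy|/(2y^{1/2})$. This gives $L\sim n^{1/2}$ and $\ell^2\sim\log n$.

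In the variable $v=\frac12\log y$, the first display gives $D=|v-v'|+O(e^{-2\min(v,v')})$. It follows that $N=\frac12\log n+O(1)$. Take a full block with index beyond $N^{1/2}$ in absolute value, and place in it a grid of spacing $a^{-10}$ in $v$. On this grid $D\ge[1-o(1)]|v-v'|$.

We compare with the Ornstein–Uhlenbeck process by Slepian's lemma. The oscillation bound (11) below applies to that process too, so passing from the grid to the continuum costs only $a^{-3}$ in the level. Together with Lemma 7.1(b), this gives $Q(B,a)\sim a\phi(a)$ uniformly over these blocks, where $\phi$ is the standard normal density. By (6), $Na\phi(a)\to1$, that is,

$$a^2=2\log\log n+\log\log\log n-\log4\pi+o(1).$$

Thus $M_n(I)$ is asymptotically Gumbel although $a/\ell\to0$, and the upper bound in (7) is attained. The centring is of the type found by Eicker (1979) and Jaeschke (1979) for the standardised empirical distribution function.

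## 7 Proofs

We write $\Psi$ for the standard normal upper tail, $\omega(u)=e^{-u^2/2}/(2\pi)$, and $\alpha(\theta,\eta)=\arccos e^{-D(\theta,\eta)}$ for the angle between $g_\theta$ and $g_\eta$. In subsections 7.2 and 7.3, implied constants are absolute, and $N$ is large wherever this is needed. The inequalities of Slepian, Sudakov–Fernique and Borell–TIS are used in their usual forms (Adler & Taylor, 2007, chapter 2).

### 7.1 Proof of Lemma 2.1

The difference between the two sides of (2) is $K(\theta+\eta)+K(\eta+\zeta)-K(2\eta)-K(\theta+\zeta)$. This is non-negative by convexity.

For (3), write $\eta=p\theta+(1-p)\zeta$. Then $g_\eta=g_\theta^pg_\zeta^{1-p}e^{j(p)/2}$, where $j(p)=pK(2\theta)+(1-p)K(2\zeta)-K(2\eta)$. The function $j$ is concave and non-negative, with $j(1/2)=D(\theta,\zeta)$. Hence $j\le2D(\theta,\zeta)$.

Next let $\kappa=2(\eta-\theta)\mu(\eta)-K(2\eta)+K(2\theta)$. Convexity gives $(\eta-\theta)\mu(\eta)\ge K(2\eta)-K(\theta+\eta)$, so $\kappa\ge2D(\theta,\eta)$. For $\theta=0$ we have $\kappa=H(\eta)$. For $\theta>0$ we have $H(\eta)-H(\theta)-\kappa=2\theta[\mu(\eta)-\mu(\theta)]\ge0$. Chernoff's bound gives $F_{2\theta}\{x>\mu(\eta)\}\le e^{-\kappa}$, and (4) follows.

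Finally, for $x\le\mu(\eta)$ we have $g_\theta(x)^2\le e^{H(\eta)-\kappa}$ and $\log[g_\zeta(x)/g_\eta(x)]\le(\zeta-\eta)[x-\mu(\eta)]\le0$. □

### 7.2 Proof of Theorem 2.2

On an interval $[s,t]$ of width $d$, put $v=D(s,\cdot)$. By (2),

$$\tfrac12\|g_\theta-g_\eta\|^2\le D(\theta,\eta)\le|v(\theta)-v(\eta)|.\tag{10}$$

So $Z$ has a continuous version, which is continuously differentiable in the interior with $Z'=\sigma W(T_\theta)$. Sudakov–Fernique comparison with Brownian motion and the Borell–TIS inequality give

$$P\{\sup\nolimits_{[s,t]}|Z-Z(s)|>yd^{1/2}\}\le Ce^{-cy^2}.\tag{11}$$

**Lemma 7.1.** *Let $u\ge1$ and let $A\subset\Theta/2$ be an interval.*

(a) *$Q(A,u)\le\Psi(u)+L(A)\omega(u)$. If $A=[s,t]$, then $Q(A,u)\ge\Psi(u)+\alpha(s,t)\omega(u)$.*

(b) *If $A$ has width at most $1$, then $Q(A,u)\le Cu\phi(u)$, and $Q(A,u)\le[1+o(1)]u\phi(u)$ uniformly as $u\to\infty$.*

(c) *If $A$ has width at most $u^{-2}$, then $Q(A,u)\le C\Psi(u)$.*

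(d) *If $A$ is covered by at most $u^{10}$ blocks and is cut into consecutive relatively closed intervals $A_1,\dots,A_k$, then $0\le\sum_iQ(A_i,u)-Q(A,u)\le Ck\Psi(u)$.*

*Proof.* By monotone limits we may assume that $A$ is compact and lies in the interior.

(a) By Rice's formula, the expected number of upcrossings of $u$ is $L(A)\omega(u)$. This gives the upper bound, as in Davies (1977). For the lower bound, the map $\theta\mapsto\alpha(s,\theta)$ is onto $[0,\alpha(s,t)]$ and does not increase angles. By Slepian's lemma, $Q(A,u)$ is at least the exceedance probability on $[0,\alpha(s,t)]$ of the process with correlation $\cos h$. That probability equals $\Psi(u)+\alpha(s,t)\omega(u)$ (Leadbetter *et al.*, 1983, chapter 7).

(b) By (10) and Slepian's lemma, $Q(A,u)$ is at most the exceedance probability on $[0,1]$ of the Ornstein–Uhlenbeck process with correlation $e^{-|h|}$. This is asymptotic to $u\phi(u)$ (Pickands, 1969).

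(c) and (d). We use Pickands' double sum method. Call an interval of width at most $u^{-2}$ a *cell*. Take two non-overlapping cells whose nearest endpoints $\theta_0,\eta_0$ satisfy $D(\theta_0,\eta_0)=d$. On their product let $Y(\theta,\eta)=[Z(\theta)+Z(\eta)]/2$. Its variance is greatest at $Y_0=Y(\theta_0,\eta_0)$, where it equals $s^2=(1+e^{-d})/2$.

Write $Y=\gamma Y_0+Y^\perp$ with $Y^\perp$ independent of $Y_0$. Then $0\le\gamma\le1$ and $Y^\perp(\theta_0,\eta_0)=0$, and the increments of $Y^\perp$ have no greater variance than those of $Y$. Comparison with a sum of two independent Brownian motions, as for (11), shows that $V=u\sup Y^\perp\ge0$ satisfies $P(V>y)\le Ce^{-cy^2}$.

If $Z$ exceeds $u$ in both cells, then $Y_0^++V/u>u$. The probability of this is at most

$$P(V>u^2/2)+E\big[\Psi\big((u-V/u)/s\big);\,V\le u^2/2\big]\le Ce^{-cu^4}+Cu^{-1}e^{-u^2/(2s^2)}Ee^{2V}\le C\Psi(u)e^{-cu^2(d\wedge1)}.$$

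The same argument for $Z$ on a single cell proves (c).

Now split $A$ at one point. Working outwards from that point, cut each side into cells, all but the last of width exactly $u^{-2}$. By (2) there are at most $Cu^{12}$ cells. Also by (2), the $i$th cell on the left and the $j$th on the right ($i,j\ge0$) have $d\ge(i+j)u^{-2}$. So the probability of an exceedance on both sides is at most

$$C\Psi(u)\Big[\sum_{i,j\ge0}e^{-c(i+j)}+u^{24}e^{-cu^2}\Big]\le C\Psi(u).$$

Induction on $k$ gives (d). □

Put $w=(2\log N)^{1/2}$ and $\varepsilon=w^{-2}\log w$, which has the same order as $\varepsilon_N$.

*Step 1: the exceedance intensity.* Group the full blocks of $J$ into *runs* of $m=\lceil w^5\rceil$ consecutive blocks, with one block between successive runs. At most $2N/m$ pieces are left over. Let $\Lambda(u)$ be the sum of $Q(R,u)$ over the runs $R$. By Lemma 7.1(a), (b) and (d), for $w/2\le u\le2w$,

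$$\Lambda(u)=[1+O(1/w)]\sum_{B\in\mathscr P}Q(B,u),\qquad cNe^{-u^2/2}\le\Lambda(u)\le CNue^{-u^2/2}.\tag{12}$$

For a single run write $Q(R,u)=\Psi(u-\delta(u))$. On $[w/2,2w]$ we have $\Psi\le Q(R,\cdot)\le Cw^7\Psi$, and hence $0\le\delta\le C(\log w)/w$.

Ehrhard's theorem implies that $u\mapsto\Psi^{-1}(P\{\sup Y>u\})$ is concave for every bounded separable Gaussian process $Y$. Thus $\delta$ is convex, and so $|\delta'|\le C\varepsilon$ almost everywhere on $[3w/4,3w/2]$. Since $\phi(u)/\Psi(u)=u+O(1/u)$, we obtain $-(\log Q(R,u))'=u[1+O(\varepsilon)]$ there. Summing over the runs,

$$-(\log\Lambda(u))'=u[1+O(\varepsilon)].\tag{13}$$

Let $b$ solve $\Lambda(b)=1$. By (12), $b=w+O(w^{-1}\log w)$. Integrating (13) gives

$$\Lambda(b+x/b)=\exp\{-x[1+O(\varepsilon)]\},\qquad|x|\le3\log w.\tag{14}$$

Let $\Gamma$ have distribution function $P(\Gamma\le b+x/b)=\exp\{-e^{-x}\}$. Write $Y\approx\Gamma$ if the distribution functions of $Y$ and $\Gamma$ differ uniformly by $O(\varepsilon)$. The density of $\Gamma$ is at most $b$. So this relation is preserved if $Y$ is changed by $O(w^{-3})$ outside an event of probability $O(\varepsilon)$.

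*Step 2: discretisation.* Let $q=\lceil w^{10}\rceil$. In each full block $[t_k,t_{k+1}]$ mark the *grid points* at which $D(t_k,\cdot)\in\{0,1/q,\dots,1\}$. By (2), the gaps between them have width at most $1/q$. By (11), the sum over all gaps in $J$ of the probability that $Z$ oscillates by more than $w^{-3}$ is at most $Ce^{-cw^4}$.

Let $\Lambda_q$ be defined like $\Lambda$, using grid points only. Then $\Lambda(u+w^{-3})-Ce^{-cw^4}\le\Lambda_q(u)\le\Lambda(u)$. For $u=b+x/b$ with $|x|\le2\log w$, (13) therefore gives $\Lambda_q(u)=\Lambda(u)[1+O(w^{-2})]$.

*Step 3: approximate independence.* Keep $u$ in this range, and consider the probability that $Z\le u$ at all grid points of all runs. By the normal comparison lemma (Leadbetter *et al.*, 1983, Theorem 4.2.1), making the runs independent changes this probability by at most

$$C\sum\rho\,(1-\rho^2)^{-1/2}e^{-u^2/(1+\rho)}.$$

Here the sum is over pairs of grid points in different runs, and $\rho$ is their correlation. At most $CNq^2$ pairs are separated by exactly $k\ge1$ full blocks, and for these $\rho\le e^{-k}$ by (2). Since $2/(1+e^{-1})>1.4$, the change is at most $N^{-1/3}$.

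Each run has exceedance probability at most $Cw^8/N$. For independent runs the probability is therefore $e^{-\Lambda_q(u)}+O(N^{-1/2})$, which by (14) is $\exp\{-e^{-x}\}+O(\varepsilon)$. Monotonicity extends this to all $x$. By Step 2, the supremum of $Z$ over the runs is $\approx\Gamma$.

At $u_0=b-2(\log w)/b$, (12) and (14) give $Ne^{-u_0^2/2}\le Cw^2$. So the left-over pieces exceed $u_0$ with probability at most $Cw^3/m=O(w^{-2})$. As $P(\Gamma\le u_0)=e^{-w^2}$, we conclude that

$$\sup\nolimits_JZ\approx\Gamma.\tag{15}$$

It follows that $b(a-b)=O(\varepsilon)$, and replacing $b$ by $a$ in the normalisation costs $O(\varepsilon)$. This proves the first assertion. Now (12) and (14) give (6), and (6) with Lemma 7.1(a) and (b) gives (7). □

### 7.3 Proof of Theorem 3.1

Each class of functions used below is obtained from $\{g_\theta\}$ by monotone transformation and by adding or multiplying by a fixed function. It is therefore a VC-subgraph class whose index is bounded by an absolute constant, and suprema over it reduce to countable suprema. For such a class with envelope $G$,

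$$E\sup_f|\mathbb G_nf|^2\le C\|G\|^2\tag{16}$$

(van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). By (3), the $g_\theta$ in a block $B$ have an envelope with $\|G\|^2\le2e^2$. Hence

$$P\{\sup\nolimits_B|S_n|>y\}\le C/y^2.\tag{17}$$

*Step 1: the outer region.* Let $t_{k^-},\dots,t_{k^+}$ be the knots in $J$. We claim that

$$P\{M_n(I\cap[t_{k^+},\infty))>y\}\le e^{-2r}+Cr/y^2.\tag{18}$$

If $\eta=t_{k^++r+1}$ does not exist or is not in $I$, this follows from (17). Otherwise $t_{k^++1}\in I\setminus J$, and (4) gives $H(\eta)\ge\log n+2r$. By (4) again, with probability at least $1-e^{-2r}$ every $X_i$ is at most $\mu(\eta)$. On this event,

$$S_n(\zeta)\le\mathbb G_n\big(g_\zeta1\{x\le\mu(\eta)\}\big)\qquad\text{for all }\zeta\ge\eta.$$

By (5), the functions on the right have envelope $g_\eta$, of norm $1$. Applying (16) to them, and (17) to the $r+1$ blocks before $\eta$, proves (18). Its mirror image and (17) then give (8).

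From now on let $r=\lceil20\log w\rceil$. The *core* is the union of the full blocks whose two knots both have index in $[r,k^+-2r]$, or both in $[k^-+2r,-r]$. Only $O(r)$ pieces of $J$ lie outside it. By (17) and (18), $S_n$ exceeds $w/2$ on the rest of $I$ with probability $O(r/w^2)=O(\varepsilon)$. By Lemma 7.1(b), the same holds for $Z$ on the rest of $J$.

Since $P(\Gamma\le w/2)=O(\varepsilon)$, (15) shows that the supremum of $Z$ over the core is $\approx\Gamma$. By Step 2 of subsection 7.2, so is its maximum over the grid points of the core. It remains to prove that the supremum of $S_n$ over the core is $\approx\Gamma$.

*Step 2: truncation.* Put $\beta=n^{1/2}e^{1-r}$ and $f_\theta=g_\theta\wedge\beta$. Let $t_k>0$ be a knot of the core, and let $\eta=t_{k^+-r}$. Then $H(\eta)\le\log n-2r$, so (5) gives $g_{t_k}\le\beta/e$ on $\{x\le\mu(\eta)\}$. By (4) and (2),

$$\|(g_{t_k}-\beta/e)^+\|^2\le F_{2t_k}\{x>\mu(\eta)\}\le e^{-2(k^+-r-k)}.$$

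The negative knots are treated in the same way. By (3), on the core,

$$0\le g_\theta-f_\theta\le e\max_k(g_{t_k}-\beta/e)^+,$$

where the maximum is over the knots of the core. Summing two geometric series shows that this envelope has norm at most $Ce^{-r}\le Cw^{-20}$. By (16), replacing $g_\theta$ by $f_\theta$ changes the supremum by at most $w^{-3}$, outside an event of probability $O(\varepsilon)$.

*Step 3: discretisation.* On a gap $[s,t]$ of the grid, (3) gives

$$|f_\theta-f_s|\le|g_t-g_s|+(e^{1/q}-1)(g_s+g_t),$$

and the right side has norm at most $Cw^{-5}$. We use Talagrand's inequality (see Massart, 2000). For a countable class with $|f|\le\beta$ and $\|f\|\le h$, the variable $Y=\sup|\mathbb G_nf|$ satisfies

$$P\{Y>C(EY+hy^{1/2}+\beta yn^{-1/2})\}\le e^{-y}.$$

Take $y=w^2$ and bound $EY$ by (16). Outside an event of probability $Nqe^{-w^2}=q/N$, the process $\mathbb G_nf_\theta$ then oscillates by $O(w^{-4})$ on every gap in the core.

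*Step 4: Gaussian replacement.* Let $\theta_1,\dots,\theta_p$ be the grid points of the core, so that $\log p\le w^2$. Define vectors

$$V_i=\big(f_{\theta_j}(X_i)-Ff_{\theta_j}\big)_{j\le p},\qquad Y=\big(W(f_{\theta_j}-Ff_{\theta_j})\big)_{j\le p}.$$

They are centred and have the same covariance matrix. Clearly $E\|Y\|_\infty^3\le Cw^3$.

The sets $\{g_\theta>y\}$ with $\theta\ge0$ are nested, and each has mass at most $y^{-2}$. The same is true for $\theta\le0$. So $G=\sup_\theta g_\theta$ satisfies $F\{G>y\}\le2y^{-2}$. This gives $F(G\wedge\beta)^3\le6\beta$, and hence $E\|V_1\|_\infty^3\le C(\beta+1)$.

We apply Lindeberg's method to a smoothed maximum, as in Chatterjee (2005) and Chernozhukov *et al.* (2013). The function

$$m^*(z)=w^{-5}\log\sum_je^{w^5z_j}$$

lies within $w^{-3}$ of $\max_jz_j$. The sums of the absolute values of its partial derivatives of orders one, two and three are at most $1$, $2w^5$ and $6w^{10}$. Choose a smooth $h$ with $1_{(-\infty,u]}\le h\le1_{(-\infty,u+w^{-3}]}$ and $|h^{(j)}|\le Cw^{3j}$ for $j\le3$. The absolute third partial derivatives of $h\circ m^*$ then sum to at most $Cw^{13}$.

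Replace the $V_i$ one at a time by independent copies of $Y$, and expand to third order. This gives

$$\Big|Eh\Big(m^*\Big(n^{-1/2}\sum_iV_i\Big)\Big)-Eh(m^*(Y))\Big|\le Cw^{13}n^{-1/2}(\beta+w^3)\le Cw^{-7},\tag{19}$$

where we have used $n\ge e^{N-1}$.

Finally, on the core $Ff_\theta\le Fg_\theta=e^{-D(0,\theta)}\le e^{-r}$. Together with Step 2 this gives $\|f_\theta-Ff_\theta-g_\theta\|\le Cw^{-20}$, so that $E\max_j|Y_j-Z(\theta_j)|\le Cw^{-19}$. Hence $\max_jY_j\approx\Gamma$. By (19), $\max_j\mathbb G_nf_{\theta_j}\approx\Gamma$, and Steps 1–3 give $M_n(I)\approx\Gamma$. Comparison with (15) completes the proof. □

### 7.4 Proof of Theorem 4.2

If there are infinitely many positive knots, then $Fg_{t_k}\le e^{-k}$ by (2). If there are finitely many, then $G=\sup_{\theta\ge0}g_\theta$ is in $L^2(F)$ by (3). The inequality $1\le yFg_\theta+F(G^21\{G>y\})$, with $y$ large, then shows that $\inf_{\theta\ge0}Fg_\theta>0$. So there are finitely many positive knots exactly when this infimum is positive.

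Let $\theta^*=\sup\Theta$, and let $x^*\le\infty$ be the upper endpoint of the support. There are four cases.

- If $\theta^*\in\Theta$, then $Fg_\theta\ge Fg_{\theta^*/2}>0$ for $\theta\ge0$.
- If $x^*$ is an atom, then $g_\theta(x^*)\ge1$ for $\theta\ge0$, so $Fg_\theta\ge F\{x^*\}$.
- If $\theta^*$ is finite and not in $\Theta$, then $Fg_\theta=e^{K(\theta)-K(2\theta)/2}\to0$ as $\theta\uparrow\theta^*/2$.
- If $\theta^*=\infty$ and $x^*$ is not an atom, use $Fg_\theta\le F_{2\theta}(-\infty,x]^{1/2}+F(x,\infty)^{1/2}$. Letting $\theta\to\infty$ and then $x\uparrow x^*$ gives $Fg_\theta\to0$.

Thus there are finitely many positive knots if and only if $F$ is closed on the right, and similarly on the left. Every knot eventually belongs to $J$, so part 1 follows from Theorem 4.1.

In part 2, $\{g_\theta\}$ is a VC-subgraph class with a square-integrable envelope, and is therefore Donsker (van der Vaart & Wellner, 1996, Theorems 2.5.2 and 2.6.7). The limit follows from the bounds $M_n(\Theta_k)\le M_n(\Theta_n)\le M_n(\Theta/2)$ on letting $n\to\infty$ and then $k\to\infty$. It is non-negative and non-degenerate, so the convergence of types theorem excludes a Gumbel limit. □

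### 7.5 Proof of Theorem 5.1

Suppose for the moment that $N\to\infty$. By Theorem 4.1 and convergence of types, (1) holds if and only if $\ell/a\to1$ and $\ell(\ell-a)\to\log2\pi$. This is equivalent to

$$L\,\omega(a)\to1.\tag{20}$$

Define the *defect* of an interval by $\Delta(A)=\Psi(a)+L(A)\omega(a)-Q(A,a)$. It is non-negative by Lemma 7.1(a). By (7), $N\Psi(a)\to0$, so (6) gives

$$L\,\omega(a)=1+\sum_{B\in\mathscr P}\Delta(B)+o(1).\tag{21}$$

#### Condition L implies (1)

**Lemma 7.2.** *For interior points $\theta,\eta$ of one block and $y>0$,*

$$\|T_\theta-T_\eta\|^2\le C\big[\lambda_\theta(y)^{1/2}+\lambda_\eta(y)^{1/2}+(1+y)\|g_\theta-g_\eta\|\big].$$

*Proof.* By symmetry assume that $\gamma=\sigma(\theta)/\sigma(\eta)\le1$. Put $d=\|g_\theta-g_\eta\|$, and write $\xi_\eta=\gamma\xi_\theta+\kappa$. Multiplying by $g_\theta g_\eta$ and integrating gives

$$\langle T_\eta,g_\theta\rangle=\gamma\langle T_\theta,g_\eta\rangle+\kappa e^{-D(\theta,\eta)}.$$

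Both inner products are at most $d$ in absolute value, so $|\kappa|\le2ed$. Let $E=\{|\xi_\eta|\le y\}$ and $h=\gamma1_E$. Then

$$T_\eta-hT_\theta=1_{E^c}T_\eta+1_E\,\xi_\eta(g_\eta-g_\theta)+\kappa1_Eg_\theta,$$

which has norm at most $z=\lambda_\eta(y)^{1/2}+(y+2e)d$. Since $0\le h\le1$, we have $\|T_\theta-hT_\theta\|^2\le1-\|hT_\theta\|^2\le2z$. Hence $\|T_\theta-T_\eta\|\le\min\{2,\,z+(2z)^{1/2}\}$. □

Fix $R\ge1$ and put $l=R/\ell$. In the interior of each piece, lay out consecutive compact arcs of length $l$, leaving a length of at most $l$ unused. Since $L\ge N-1$, the total unused length is $o(L)$. Denote the arcs by $A_1,\dots,A_k$, so that $k\sim L/l$. Let $\alpha_i$ be the angle between the ends of $A_i$.

For $A_i=[s,t]$ we have $g_t-g_s=\int_{A_i}T_\theta\,d\tau$, and therefore

$$\|g_t-g_s\|^2=l^2-\tfrac12\iint_{A_i\times A_i}\|T_\theta-T_\eta\|^2\,d\tau\,d\tau.$$

Also $\|g_t-g_s\|\le\alpha_i\le l$. Lemma 7.2 with $y=\delta\ell$ now gives

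$$0\le l-\alpha_i\le C\int_{A_i}\lambda_\theta(\delta\ell)^{1/2}\,d\tau+C(1+\delta\ell)l^2.$$

By Condition L and the Cauchy–Schwarz inequality, the sum over $i$ is at most $L[C\delta R+o(1)]$. As $\delta$ is arbitrary, $\sum_i\alpha_i\sim L$.

Since $\alpha^2\le2D$, (2) gives $\sum_i\alpha_i^2\le2(N+1)$. Hence $[1-o(1)]L^2\le2(N+1)L\ell/R$. Together with $N\le L+1$, this shows that $N\to\infty$ and $\log N\sim\log L$. In particular $a\sim\ell$.

Lemma 7.1(a) and (d) now yield

$$\sum_{B\in\mathscr P}Q(B,a)\ge\omega(a)\sum_i\alpha_i-Ck\Psi(a)\ge L\,\omega(a)[1-C/R-o(1)].$$

Using (6) and letting $R\to\infty$, we get $\limsup L\omega(a)\le1$. With (21), this proves (20).

#### (1) implies Condition L

Under (1), $M_n(I)\to\infty$ in probability, so $N\to\infty$ by Theorem 4.1. Thus (20) holds, $a\sim\ell$, and $\sum_B\Delta(B)\to0$ by (21).

If $A\subset B$ are intervals, an exceedance in $B$ but not in $A$ requires a downcrossing to the left of $A$ or an upcrossing to its right. Rice's formula therefore gives $\Delta(A)\le\Delta(B)$.

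Fix $R\ge1$. Call a point $\theta$ of a piece $B$ *inner* if the interior of $B$ contains points $\theta^-<\theta<\theta^+$, each at angle $R/a$ from $\theta$. The other points of $B$ are covered by two intervals $A\subset B$ of angular diameter at most $R/a$. For large $n$ each has width at most $R^2/a^2$, so by (2) it is a union of at most $R^2+1$ cells. By Lemma 7.1(c),

$$L(A)\omega(a)\le\Delta(B)+C(R^2+1)\Psi(a).$$

Summing over the pieces and using (20), we see that the points which are not inner have total length $o(L)$.

For inner $\theta$ write

$$g_{\theta^\pm}=\cos(R/a)\,g_\theta+\sin(R/a)\,e_\theta^\pm,\tag{22}$$

where the $e_\theta^\pm$ are unit vectors orthogonal to $g_\theta$. Let $[s,t]$ be a compact subinterval of the interior of $B$. Let $U$ count the upcrossings of $a$ in $[s,t]$. Let $U'$ count those that occur at inner points $\theta$ with $\theta^-\ge s$ and $Z(\theta^-)>a$. If $Z(s)\le a$, the first upcrossing is not counted by $U'$. So almost surely

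$$1\{\sup\nolimits_{[s,t]}Z>a\}+U'\le1\{Z(s)>a\}+U,$$

and hence $EU'\le\Delta([s,t])\le\Delta(B)$.

We use Rice's formula with weights (Azaïs & Wschebor, 2009, Theorem 6.4), extended to indicators of open sets by monotone convergence. It gives

$$EU'=\phi(a)\int E\big[W(T_\theta)^+1\{Z(\theta^-)>a\}\,\big|\,Z(\theta)=a\big]\,d\tau,$$

the integral being over the inner $\theta\le t$ with $\theta^-\ge s$. Given $Z(\theta)=a$, the event in the indicator is $W(e_\theta^-)>a\tan(R/(2a))$. For large $n$ this is implied by $W(e_\theta^-)>R$. Moreover, the pair $(W(T_\theta),W(e_\theta^-))$ is independent of $Z(\theta)$.

Let $\chi(\rho)=E[Y_1^+1\{Y_2>R\}]$, where $Y_1,Y_2$ are standard normal with correlation $\rho$. Let $[s,t]$ increase to the interior of $B$, and sum over the pieces. Since $\phi(a)\sim(2\pi)^{1/2}/L$, we obtain

$$L^{-1}\int_{\rm inner}\chi(\langle T_\theta,e_\theta^-\rangle)\,d\tau\to0.$$

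The function $\chi$ is continuous, and positive on $(-1,1]$. So $\langle T_\theta,e_\theta^-\rangle\to-1$ in $\tau/L$-measure on the inner points. Reversing the direction of $\theta$ shows likewise that $\langle T_\theta,e_\theta^+\rangle\to1$. Hence

$$L^{-1}\int_{\rm inner}\big(\|T_\theta+e_\theta^-\|^2+\|T_\theta-e_\theta^+\|^2\big)\,d\tau\to0.\tag{23}$$

The functions $g_{\theta^\pm}$ are positive, so (22) gives $e_\theta^\pm\ge-(a/R)g_\theta$ pointwise. Consequently $T_\theta+e_\theta^-\ge T_\theta/2$ where $\xi_\theta>2a/R$, and $e_\theta^+-T_\theta\ge|T_\theta|/2$ where $\xi_\theta<-2a/R$. It follows that

$$\lambda_\theta(2a/R)\le4\|T_\theta+e_\theta^-\|^2+4\|T_\theta-e_\theta^+\|^2.$$

Given $\delta>0$, choose $R>2/\delta$. Since $a\sim\ell$, $\lambda_\theta\le1$, and the points which are not inner have length $o(L)$, (23) gives Condition L. □

## References

Adler, R. J., & Taylor, J. E. 2007. *Random Fields and Geometry.* Springer.

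Azaïs, J.-M., Gassiat, É., & Mercadier, C. 2006. Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli*, **12**, 775–799.

Azaïs, J.-M., & Wschebor, M. 2009. *Level Sets and Extrema of Random Processes and Fields.* Wiley.

Bickel, P., & Chernoff, H. 1993. Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96. Wiley Eastern.

Chatterjee, S. 2005. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., & Kato, K. 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, **41**, 2786–2819.

Davies, R. B. 1977. Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, **64**, 247–254.

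Ehrhard, A. 1983. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, **53**, 281–301.

Eicker, F. 1979. The asymptotic distribution of the suprema of the standardized empirical processes. *Annals of Statistics*, **7**, 116–138.

Grünwald, P., & Harremoës, P. 2009. Regret and Jeffreys integrals in exp. families. arXiv:0903.5399.

Hall, P., & Stewart, M. 2005. Theoretical analysis of power in a two-component normal mixture model. *Journal of Statistical Planning and Inference*, **134**, 158–179.

Hartigan, J. A. 1985. A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*.

Jaeschke, D. 1979. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Annals of Statistics*, **7**, 108–115.

Karlin, S. 1968. *Total Positivity.* Stanford University Press.

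Leadbetter, M. R., Lindgren, G., & Rootzén, H. 1983. *Extremes and Related Properties of Random Sequences and Processes.* Springer.

Liu, X., Pasarica, C., & Shao, Y. 2003. Testing homogeneity in gamma mixture models. *Scandinavian Journal of Statistics*, **30**, 227–239.

Liu, X., & Shao, Y. 2004. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference*, **123**, 61–81.

Massart, P. 2000. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, **28**, 863–884.

Pickands, J. 1969. Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society*, **145**, 51–73.

Stewart, M., & Robinson, J. 2004. Extremes of normed empirical moment generating function processes. University of Sydney, version of March 16, 2004.

van der Vaart, A. W., & Wellner, J. A. 1996. *Weak Convergence and Empirical Processes.* Springer.

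Vijaykumar, S. 2026. A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
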